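# Norm-Free Fast Rates for All Convex Losses from Two Posterior Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax classifiers, conditional random fields and autoregressive linear models are all trained by minimizing a convex loss. However, the known fast rates for these models under misspecification require bounded parameters and features. We remove this requirement for all nonnegative convex losses at once. Our method, Two-Draw Gibbs, mixes the predictions of two independent samples from a tempered posterior. We prove that, on every dataset, its clipped leave-one-out loss exceeds the best in-sample loss by at most a constant times the dimension times the clipping level. For every model with a concave log-likelihood, $d$ parameters and $K$ labels, this yields excess log loss $O(d\log(Kn/d)/n)$ from $n$ samples of an arbitrary distribution. The rate is minimax optimal. For unconstrained autoregressive softmax models, it is attained in polynomial time although $K$ is exponentially large. We further obtain an $O(d/n)$ surrogate bound for structured classification and an effective-dimension bound at every regularization level. With one model in place of two, the error can be of order $n^{-1/2}$.

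## 1 Introduction

Many predictors in machine learning have a loss that is convex in a parameter $\theta\in\mathbb R^d$. Examples include multiclass logistic regression, conditional random fields, ranking models and multiclass support vector machines (Crammer & Singer, 2001). Autoregressive softmax models with fixed features belong to the same family and are a standard testbed for next-token prediction (Rohatgi et al., 2025). Such models are rarely correct, so the learner is usually asked to compete with the best parameter under an arbitrary data distribution.

However, the fast rates available for this task depend on scale. Let $B$ be the product of the parameter and feature norms. Even in binary logistic regression, a learner that outputs one parameter cannot have a fast rate with polynomial dependence on $B$ (Hazan et al., 2014). Bayesian mixtures achieve $O(d\log(Bn)/n)$ (Kakade & Ng, 2004; Foster et al., 2018), and faster multiclass methods pay polynomially in $B$ (Jézéquel et al., 2021; Agarwal et al., 2022). These bounds say nothing when the best parameter lies at infinity, as it does for separable data. Qian et al. (2024) obtained a bound free of $B$ for two labels, with a procedure whose worst-case running time is exponential in $d$. We know of no published analogue for multiclass or sequence models.

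This leaves open whether convexity alone suffices for norm-free fast rates, and whether they can be attained efficiently. In this paper, we answer both questions affirmatively. The loss of an example may be any nonnegative convex function of all $d$ coordinates. The risk bounds need no smoothness, Lipschitz bound, exp-concavity or generalized linear structure.

The analysis rests on a score that measures how far the loss of an example is from affine under the posterior. These scores sum to at most $d$ on every dataset. Deleting an example removes an affine term and a convex remainder from the posterior potential. An isoperimetric inequality shows that the remainder costs at most a multiple of the score. The affine term is not controlled by the score, but its cost is cancelled by the gain from mixing two independent predictions.

**Main contributions:**
(1) We prove a deterministic leave-one-out inequality, with leading constant one, for arbitrary nonnegative convex losses.
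(2) We determine the minimax excess log loss, $\Theta(d\log(Kn/d)/n)$, over models with a concave log-likelihood.
(3) For unconstrained autoregressive softmax models with $A$ tokens and horizon $H$, we attain the optimal rate $\Theta(d(H\log A+\log(n/d))/n)$ in polynomial time.
(4) We derive classification bounds independent of the number of labels, and regularized bounds in terms of the effective dimension.
(5) We show that one smoothed model cannot replace two.

**Additional related work:** Appendix A gives further comparisons and credits the techniques that we use.

## 2 Problem Formulation

### 2.1 Convex Losses and Concave Log-Likelihood Models

**Assumption 2.1 (Convex losses).** The set $\Theta\subseteq\mathbb R^d$ is convex with nonempty interior. The loss $\ell:\Theta\times\mathcal Z\to[0,\infty)$ is measurable and convex in its first argument.

Our main application is conditional density estimation, where $z=(x,y)$.

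**Assumption 2.2 (Concave log-likelihood).** The conditional densities $p_\theta(y\mid x)$, $\theta\in\Theta$, are positive, and $\theta\mapsto\log p_\theta(y\mid x)$ is concave. There are a known conditional density $q$ and a number $K\ge2$ such that $p_\theta\le Kq$ for all $\theta$.

For $K$ labels, the last condition holds automatically with $q$ uniform. The general form also admits continuous responses. We set

$$\ell(\theta;x,y)=\log\frac{Kq(y\mid x)}{p_\theta(y\mid x)},$$

which satisfies Assumption 2.1. For uniform $q$ this is the usual log loss. In general it differs from the log loss by a term that does not depend on the predictor.

Assumption 2.2 covers conditional random fields, Plackett–Luce rankings and multinomial probit models with a fixed nondegenerate noise covariance. It also covers the *autoregressive softmax model* on strings $y\in\{0,\dots,A-1\}^H$:

$$p_\theta(y\mid x)=\prod_{h=1}^H\frac{\exp\langle\theta,\phi(x,y_{<h},y_h)\rangle}{\sum_{a=0}^{A-1}\exp\langle\theta,\phi(x,y_{<h},a)\rangle}.\tag{1}$$

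Here $\phi$ is an arbitrary feature map and $K=A^H$. The case $H=1$ is multiclass logistic regression.

We use the Kannan–Lovász–Simonovits (KLS) inequality in the following form.

**Theorem 2.3 (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026).** There is an absolute constant $\psi\ge1$ such that, for every log-concave probability density $\rho$ on $\mathbb R^d$ and every Lipschitz function $h$,

$$\mathbb E_\rho|h-\mathbb E_\rho h|\le\psi\,\|\mathrm{Cov}(\rho)\|_{\mathrm{op}}^{1/2}\,\mathbb E_\rho\|\nabla h\|.$$

For log-concave measures, this $L^1$ form is equivalent to the Poincaré and Cheeger forms up to absolute constants (Milman, 2009). It extends to bounded $h$ that are only locally Lipschitz in the interior of the support, by exhausting the interior with compact convex sets.

Below, $C$ denotes an absolute multiple of $\psi$. The cited proofs are recent preprints. Using Klartag (2023) instead gives all our upper bounds with $\psi=O(\sqrt{\log(d+1)})$, for the same algorithm.

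### 2.2 Norm-Free Learning under Misspecification

The learner observes $n$ independent examples from an unknown distribution. For a fresh example $Z=(X,Y)$, write

$$\mathcal R(\theta)=\mathbb E\,\ell(\theta;Z),\qquad \mathcal R(p)=\mathbb E\log\frac{Kq(Y\mid X)}{p(Y\mid X)}.$$

We seek a predictor $\hat p$ for which $\mathbb E\mathcal R(\hat p)-\inf_{\theta\in\Theta}\mathcal R(\theta)$ is of order $d/n$, up to a logarithm. The bound must hold for every distribution and must not depend on the size of $\Theta$ or of the features. Expectations include the learner's randomness.

## 3 Methods

Fix a clipping level $\Lambda\ge1$ and a regularization parameter $\lambda\ge0$, with $\lambda>0$ if $\Theta$ is unbounded. For a dataset $S$, define the log-concave distribution

$$\mu_S(d\theta)\propto\mathbf 1_\Theta(\theta)\exp\Big(-\frac1\beta\Big[\sum_{z\in S}\ell(\theta;z)+\frac\lambda2\|\theta\|^2\Big]\Big)d\theta,\qquad\beta=2000\Lambda.\tag{2}$$

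*Two-Draw Gibbs* samples $\theta,\theta'$ independently from $\mu_S$. We analyze its clipped mixture loss

$$\Phi(\theta,\theta';z)=\min\big\{\Lambda,\ \mathrm{mix}(\ell(\theta;z),\ell(\theta';z))\big\},\qquad \mathrm{mix}(s,t)=-\log\frac{e^{-s}+e^{-t}}2.$$

Each application turns the two draws into a prediction whose actual loss is controlled by $\Phi$.

### 3.1 Error Decomposition

Fix any dataset $S=(z_1,\dots,z_N)$. Write $\ell_i=\ell(\cdot;z_i)$, $L=\sum_i\ell_i$ and $\mu=\mu_S$, and let $m$ and $\Sigma$ be the mean and covariance of $\mu$. Let $S_{-i}$ be $S$ without its $i$-th example. Let $\varphi_i$ be the expectation of $\Phi(\theta,\theta';z_i)$ when both draws come from $\mu_{S_{-i}}$. For a comparator $\theta^\circ\in\Theta$,

$$\sum_i\varphi_i-L(\theta^\circ)=\underbrace{L(m)-L(\theta^\circ)}_{\text{tempering bias}}+\underbrace{\sum_i\big(\varphi_i-\ell_i(m)\big)}_{\text{deletion cost}}.\tag{3}$$

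Define the *curvature scores* and the *posterior dimension* by

$$w_i=\frac1\beta\,\mathbb E_\mu\langle\nabla\ell_i(\theta),\theta-m\rangle,\qquad D(S)=d-\frac\lambda\beta\operatorname{tr}\Sigma\le d.$$

The gradients exist almost everywhere by convexity. Adding an affine function to $\ell_i$ shifts its gradient by a constant vector, so for fixed $\mu$ it leaves $w_i$ unchanged. For ridge regression, $w_i$ is exactly the ridge leverage score.

**Lemma 3.1 (Score budget and tempering bias).** Under Assumption 2.1, $w_i\ge0$ and $\sum_iw_i\le D(S)$. Moreover, for every $\theta^\circ\in\Theta$,

$$L(m)\le L(\theta^\circ)+\frac\lambda4\|\theta^\circ\|^2+\beta D(S).$$

**Lemma 3.2 (Cost of deleting one example).** Under Assumption 2.1, for every $i$,

$$\varphi_i\le\ell_i(m)+11\psi\beta w_i.$$

Lemma 3.2 is the main step. Deleting one example can move the posterior arbitrarily far, so uniform stability is unavailable. The proof shows that a large move requires a large score or a large in-sample loss, and clipping covers both cases. Supporting lemmas appear in Appendix C and proofs in Appendix D.

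### 3.2 Two-Draw Gibbs for General Convex Losses

Substituting the two lemmas into (3) gives our central result.

**Theorem 3.3 (Deterministic leave-one-out inequality).** Under Assumption 2.1, for every dataset $S$ and every $\theta^\circ\in\Theta$,

$$\sum_{i=1}^N\varphi_i\le\sum_{i=1}^N\ell_i(\theta^\circ)+\frac\lambda4\|\theta^\circ\|^2+12\psi\beta D(S).$$

For bounded $\Theta$ and $\lambda=0$, the remainder is $C\Lambda d$, however large the set or steep the losses. Exchangeability converts this into a risk bound.

**Corollary 3.4 (Expected clipped loss).** Under Assumption 2.1, train on $n$ independent examples, and let $S^+$ consist of these examples and a fresh one $Z$. For every $\theta^\circ\in\Theta$,

$$\mathbb E\,\Phi(\theta,\theta';Z)\le\mathcal R(\theta^\circ)+\frac{\lambda\|\theta^\circ\|^2/4+12\psi\beta\,\mathbb ED(S^+)}{n+1}.$$

### 3.3 Two-Draw Gibbs for the Log Loss

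For $\gamma\in(0,1/3]$, set $\Lambda=\log(K/\gamma)$ and output

$$\hat p=(1-\gamma)\frac{p_\theta+p_{\theta'}}2+\gamma q.\tag{4}$$

**Theorem 3.5 (All concave log-likelihood models).** Under Assumption 2.2, let $\Theta$ be bounded and $n\ge d$. Take $\lambda=0$ and $\gamma=d/(3n)$. For every distribution,

$$\mathbb E\mathcal R(\hat p)-\inf_{\theta\in\Theta}\mathcal R(\theta)\le C\,\frac dn\log\frac{3Kn}d.$$

Suppose also that $\Theta$ lies between the centered balls of radii $r$ and $R$, and that the losses are $G$-Lipschitz on $\Theta$. Then this guarantee is attained with $\mathrm{poly}(n,d,\log(2+R/r+GR))$ membership queries, loss evaluations and arithmetic operations.

Scale enters only the running time, and only through a logarithm. The labels are never enumerated. For model (1), the constraint set can be removed entirely by choosing a radius from the data (Appendix B).

**Theorem 3.6 (Unconstrained autoregressive softmax).** For model (1) and $n\ge d$, Algorithm 1 outputs a predictor of the form (4) such that, for every feature map and every distribution,

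$$\mathbb E\mathcal R(\hat p)-\inf_{\theta\in\mathbb R^d}\mathcal R(\theta)\le C\,\frac dn\Big(H\log A+\log\frac{3n}d\Big).$$

For rational features, its rational version has the same guarantee and uses $\mathrm{poly}(n,d,H,A,b)$ operations, where $b$ is the largest bit length of an observed feature entry.

No moment of the features is assumed to exist, and the infimum need not be attained.

### 3.4 Two-Draw Gibbs for Structured Classification

For the zero-one loss we can take $\Lambda=1$, which removes both $\log K$ and $\log n$. For a finite set of at least two labels, the multiclass hinge loss is

$$\ell(\theta;x,y)=\max_{y'}\big\{\mathbf 1[y'\ne y]+\langle\theta,\phi(x,y')-\phi(x,y)\rangle\big\}.$$

**Corollary 3.7 (Bounds independent of the number of labels).** Let $\Theta$ be bounded, $\lambda=0$ and $\Lambda=1$. Consider either of the following rules.

(a) Train with the log loss of a model satisfying Assumption 2.2 with uniform $q$, and sample $\hat Y$ from $(p_\theta+p_{\theta'})(\cdot\mid X)/2$.

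(b) Train with the hinge loss, and let $a,a'$ be top-scoring labels at $X$ under $\theta,\theta'$. Output $a'$ with probability $\Phi(\theta,\theta';(X,a))$, and $a$ otherwise.

Then, with $\mathcal R$ the risk of the training loss,

$$\mathbb P(\hat Y\ne Y)\le\inf_{\theta\in\Theta}\mathcal R(\theta)+\frac{Cd}n.$$

The order $d/n$ is necessary already for separable binary data (Haussler et al., 1994). For model (1), the remainder in part (a) does not depend on the horizon.

### 3.5 Regularized Two-Draw Gibbs

With $\lambda>0$, the posterior dimension can be much smaller than $d$.

**Proposition 3.8 (Regularization reduces the posterior dimension).** Let $\Theta=\mathbb R^d$ and $\lambda>0$. Suppose the losses are twice continuously differentiable, with $\nabla^2\ell(\theta;z)\preceq J(z)$ for all $\theta$. With $J_S=\sum_{z\in S}J(z)$,

$$D(S)\le\operatorname{tr}\big[J_S(J_S+\lambda I)^{-1}\big].$$

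**Corollary 3.9 (Effective-dimension bound).** Under Assumption 2.2 and the conditions of Proposition 3.8, suppose $\bar J=\mathbb EJ(Z)$ is finite. For any $\alpha>0$, let $d_\alpha=\operatorname{tr}[\bar J(\bar J+\alpha I)^{-1}]$, and take $\lambda=(n+1)\alpha$ and $\gamma=1/(3n)$. Then

$$\mathbb E\mathcal R(\hat p)\le\inf_{\theta\in\mathbb R^d}\Big\{\mathcal R(\theta)+\frac\alpha4\|\theta\|^2\Big\}+C\,\frac{(1+d_\alpha)\log(3Kn)}n.$$

Mourtada & Gaïffas (2022) prove a bound of this type, without the logarithm, for binary logistic regression with bounded features. They require $\alpha$ to be at least of the order of the squared feature radius divided by $n$. Corollary 3.9 allows every $\alpha>0$, unbounded features and any number of labels.

## 4 Lower Bounds

The rates in Theorems 3.5 and 3.6 cannot be improved by any learner.

**Theorem 4.1 (Minimax lower bound).** Let $n\ge d\ge3$, $A\ge2$, $H\ge1$ and $K=A^H$. There is a rational feature map for model (1) such that every learner has, for some distribution,

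$$\mathbb E\mathcal R(\hat p)-\inf_{\theta\in\mathbb R^d}\mathcal R(\theta)\ge\frac d{50n}\log\frac{3Kn}d.$$

The proof uses finitely many distributions. Half of this bound therefore also holds when $\Theta$ is a sufficiently large ball.

The second draw is needed as well, even if the smoothing weight is chosen from the data.

**Proposition 4.2 (One model is not enough).** There is a model satisfying Assumption 2.2, with $d=1$, three labels, uniform $q$ and bounded $\Theta$, with the following property. For every $n\ge1$, every learner that outputs $(1-\hat\gamma)p_{\hat\theta}+\hat\gamma q$ with $\hat\theta\in\Theta$ and $\hat\gamma\in[0,1]$ has expected excess risk at least $1/(24\sqrt n)$ for some distribution.

Both proofs are in Appendix E.

## 5 Conclusion

We have shown that convexity and nonnegativity of the loss suffice for a norm-free fast rate on the clipped mixture loss. This determines the minimax excess log loss of concave log-likelihood models, and gives an optimal polynomial-time learner for unconstrained autoregressive softmax models. The guarantees hold in expectation. The temperature constant is large and the algorithm uses a general log-concave sampler, so we make no claim of practical speed. High-probability bounds at this generality are left for future work.

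## A Introduction: Additional Related Work

### A.1 Improper Prediction: Log Loss and Surrogate Losses

Foster et al. (2018) show that some dependence on $B$ is unavoidable against an online adversary, so a direct online-to-batch conversion cannot give Theorem 3.6. For two labels, Di Gennaro et al. (2026) implement the Bayesian mixture with regret $O(d\log(Bn))$ in time $\tilde O(B^3n^5)$. Qian et al. (2024) obtain norm-free bounds for the binary logistic and hinge losses, and their logistic method runs in polynomial time under additional assumptions on the design. Van der Hoeven (2020) and Sakaue et al. (2024) compare zero-one loss with a convex surrogate through randomized decoding. Their remainders grow with the squared comparator norm, whereas that of Corollary 3.7 depends only on $d/n$.

### A.2 Leave-One-Out Analysis and Tempered Posteriors

Forster & Warmuth (2002) prove a norm-free leave-one-out bound for least squares using leverage scores. Calafiore & Campi (2005) use the related fact that a convex program has at most $d$ support constraints. Qian & Xu (2026) give general leave-one-out bounds with a leading constant larger than one and, for logistic regression, a scale-dependent remainder.

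Existing analyses of tempered posteriors typically rely on prior mass near the comparator (Bhattacharya et al., 2019; Grünwald & Mehta, 2020) or on bounded sensitivity (Bassily et al., 2014). The bound on the tempering bias is known from simulated annealing (Kalai & Vempala, 2006; de Klerk & Laurent, 2018). The gain from mixing predictions underlies Vovk (1990), the two-point star estimator of Audibert (2007), and the ensemble bounds of Masegosa (2020). Smoothing as in (4) is standard (Foster et al., 2018). Our new ingredient is Lemma 3.2, together with Lemma C.4 on which it rests.

## B Methods: Algorithm Details

We use the following consequence of the optimization, rounding and sampling algorithms of Lovász & Vempala (2006).

**Fact B.1 (Log-concave sampling).** Let a convex set $\Theta$ lie between the centered balls of radii $r$ and $R$, and let $V$ be convex and $G$-Lipschitz on $\Theta$. Given membership and evaluation oracles, one can sample within total variation distance $\varepsilon$ of the density proportional to $\mathbf 1_\Theta e^{-V}$, using $\mathrm{poly}(d,1/\varepsilon,\log(2+R/r+GR))$ oracle calls and arithmetic operations.

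We count evaluations of $\exp$ and $\log$ as single operations. For model (1), the *difference vectors* of a dataset $S$ are

$$v_{i,h,a}=\phi(x_i,y_{i,<h},a)-\phi(x_i,y_{i,<h},y_{i,h}).$$

Let $\sigma(S)$ be the least singular value over all matrices whose rows are linearly independent difference vectors of $S$. Set $\sigma(S)=1$ if all these vectors vanish.

For rational features, let $b\ge1$ be the least integer such that all observed numerators and denominators have absolute value at most $2^b$. Define the easily computed quantity $\underline\sigma(S)=(d\,2^{4db})^{-d}$.

**Algorithm 1: Two-Draw Gibbs for unconstrained autoregressive softmax**

1. Given $S$ of size $n$, set $\gamma=d/(3n)$, $\Lambda=\log(A^H/\gamma)$, $\lambda=0$ and $T=(n+1)HA$.
2. Set $R(S)=\sqrt d\,T/\sigma(S)$. In the rational version, use $\underline\sigma(S)$ in place of $\sigma(S)$.
3. Draw $\theta,\theta'$ independently from (2), with $\Theta$ the centered ball of radius $R(S)$, each to total variation accuracy $1/n$.
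4. Return (4) with $q$ uniform on strings.

## C Methods: Supporting Lemmas for the Main Analysis

Linear images of log-concave distributions are log-concave, so the first lemma applies to all one-dimensional marginals below.

**Lemma C.1 (One-dimensional facts).** Let $X$ have a log-concave density, mean zero and variance $\tau^2>0$.

(i) The density is at most $1/\tau$, $\mathbb P(X\ge0)\ge1/e$, and $\mathbb P(|X|>t\tau)\le e^{1-t}$ for $t\ge0$.

(ii) $\mathbb E|X-c|\ge\tau/4$ for every $c\in\mathbb R$.

(iii) If $\tau\le1/2$, then $\log\mathbb Ee^X\le6\tau^2$.

**Lemma C.2 (Dilation inequality).** Write (2) as $\mu\propto\mathbf 1_\Theta e^{-V}$, with $V=(L+\frac\lambda2\|\cdot\|^2)/\beta$. For every $c\in\Theta$,

$$\mathbb E_\mu\langle\nabla V(\theta),\theta-c\rangle\le d.$$

In the next two lemmas, $\mu$ is a log-concave density that is positive on a convex set $\Theta$ and zero elsewhere, with mean zero and identity covariance. The function $g:\Theta\to[0,\infty)$ is convex, $g(0)=0$, and $w=\mathbb E_\mu\langle\nabla g(\theta),\theta\rangle<\infty$.

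**Lemma C.3 (The score controls the gradient).** We have $\mathbb E_\mu g\le w$ and $\mathbb E_\mu\|\nabla g\|\le50w$.

**Lemma C.4 (Removing a convex term with a small score).** Suppose $e^g\mu$ is log-concave with finite mass $Z$, and $w<1/(2000\psi)$. Let $\rho=e^g\mu/Z$. Then

$$Z\le2,\qquad1-1/Z\le600\psi w,\qquad\mathrm{Cov}(\rho)\preceq121I.$$

**Lemma C.5 (A near-minimizer of controlled norm).** For model (1), let $S$ have $n+1$ examples and total log loss $L$. For both versions of the radius in Algorithm 1,

$$\min_{\|\theta\|\le R(S)}L(\theta)\le\inf_{\theta\in\mathbb R^d}L(\theta)+1.$$

## D Methods: Proofs of Theoretical Results

### D.1 Proof of Lemma C.1

Part (i) is Lemmas 5.4, 5.5 and 5.7 of Lovász & Vempala (2007). The density bound gives $\mathbb P(|X-c|>t)\ge1-2t/\tau$, and integrating over $[0,\tau/2]$ proves (ii). The tail bound gives $\mathbb E|X|^k\le e\,k!\,\tau^k$. Hence $\mathbb Ee^X\le1+e\sum_{k\ge2}\tau^k\le1+6\tau^2$, which proves (iii). ∎

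### D.2 Proof of Lemma C.2

For $t\in(0,1)$, the map $\theta\mapsto\theta_t=c+t(\theta-c)$ sends $\Theta$ into itself. A change of variables gives

$$\mathbb E_\mu e^{V(\theta)-V(\theta_t)}=\frac{\int_\Theta e^{-V(\theta_t)}d\theta}{\int_\Theta e^{-V(\theta)}d\theta}\le t^{-d}.$$

The function $V\ge0$ is $\mu$-integrable because $Ve^{-V}\le2e^{-V/2}$. By convexity, so is $V(\theta_t)$. Jensen's inequality yields

$$\mathbb E_\mu\frac{V(\theta)-V(\theta_t)}{1-t}\le\frac{d\log(1/t)}{1-t}.$$

The quotient on the left is at least $V(\theta)-V(c)$. As $t\uparrow1$, it increases almost everywhere to $\langle\nabla V(\theta),\theta-c\rangle$. Monotone convergence proves the claim. ∎

### D.3 Proof of Lemma C.3

Convexity and $g(0)=0$ give $g(\theta)\le\langle\nabla g(\theta),\theta\rangle$, so $\mathbb E_\mu g\le w$.

Fix $\xi$ with $\|\xi\|\le1/10$. By Lemma C.1(i), every halfspace whose boundary contains $\xi$ has mass at least $1/e-1/10>1/4$. In particular, $\xi$ is interior to $\Theta$, since otherwise one such halfspace would have mass zero. A subgradient at $\xi$ shows that $g\ge g(\xi)$ on the part of $\Theta$ in one such halfspace. Thus $g(\xi)\le4w$.

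At a point with $\nabla g(\theta)\ne0$, choose $\xi=\nabla g(\theta)/(10\|\nabla g(\theta)\|)$. Then

$$4w\ge g(\xi)\ge g(\theta)+\tfrac1{10}\|\nabla g(\theta)\|-\langle\nabla g(\theta),\theta\rangle.$$

Since $g\ge0$, we obtain $\|\nabla g(\theta)\|\le40w+10\langle\nabla g(\theta),\theta\rangle$ almost everywhere. Take expectations. ∎

### D.4 Proof of Lemma C.4

For $t\in[0,1]$, let $Z_t=\mathbb E_\mu e^{tg}$ and $\rho_t=e^{tg}\mu/Z_t$. The density $\rho_t$ is proportional to $\mu^{1-t}\rho^t$ and is therefore log-concave. Also $\rho_t\ge\mu/Z_t$ and $Z_0=1$, and $Z_t$ is continuous by dominated convergence.

Consider any $t$ with $Z_t\le2$. For a unit vector $v$, Chebyshev's inequality under $\mu$ gives $\rho_t(|\langle v,\theta\rangle|\le2)\ge3/8$. If $\tau$ is the standard deviation of $\langle v,\theta\rangle$ under $\rho_t$, the same probability is at most $4/\tau$ by Lemma C.1(i). Hence $\tau\le11$, that is, $\mathrm{Cov}(\rho_t)\preceq121I$.

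Let $h=e^{-tg}$, so that $\mathbb E_{\rho_t}h=1/Z_t$. By Lemma C.3,

$$\mathbb E_{\rho_t}\|\nabla h\|=\frac t{Z_t}\mathbb E_\mu\|\nabla g\|\le\frac{50w}{Z_t},$$

and, since $h\ge1-g$,

$$\mathbb E_{\rho_t}|h-1/Z_t|\ge\frac{\mathbb E_\mu h-1/Z_t}{Z_t}\ge\frac{1-w-1/Z_t}{Z_t}.$$

Theorem 2.3 now gives

$$1-1/Z_t\le w+550\psi w\le600\psi w<\tfrac12.$$

So $Z_t$ never equals $2$. By continuity $Z_1<2$, and the bounds above apply at $t=1$. ∎

### D.5 Proof of Lemma C.5

We have $L(\theta)=\sum_{i,h}\log\sum_a e^{\langle v_{i,h,a},\theta\rangle}$. Each inner sum is at least one, because one of its vectors is zero. It suffices to compete with points $\theta$ satisfying $L(\theta)\le L(0)$. Since $L(0)=(n+1)H\log A\le T$, such a point has $\langle v,\theta\rangle\le T$ for every difference vector $v$.

Set $t_v=\max\{\langle v,\theta\rangle,-T\}\in[-T,T]$. The polyhedron $P=\{\xi:\langle v,\xi\rangle\le t_v\text{ for all }v\}$ contains $\theta$. At any $\xi\in P$, each inner sum exceeds its value at $\theta$ by at most $Ae^{-T}$. Hence $L(\xi)\le L(\theta)+Te^{-T}\le L(\theta)+1$.

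A minimal face of $P$ is an affine subspace defined by at most $d$ linearly independent equations $\langle v,\xi\rangle=t_v$ (Schrijver, 1986, Theorem 8.4). Its point of least norm has norm at most $\sqrt d\,T/\sigma(S)$.

It remains to check that $\sigma(S)\ge\underline\sigma(S)$ for rational features. Take a matrix of linearly independent difference vectors, and multiply each row by the product of its $2d$ feature denominators. Each multiplier is at most $2^{2db}$. The result is an integer matrix $W$ with entries of absolute value at most $2^{4db}$. Since $\det(WW^\top)\ge1$ and $\|W\|_{\mathrm{op}}\le d\,2^{4db}$, its least singular value is at least $(d\,2^{4db})^{-(d-1)}$. Undoing the row scaling proves the claim. ∎

### D.6 Proof of Lemma 3.1

The mean $m$ is interior to $\Theta$, so $\ell_i$ has a subgradient $v_i$ there. Then $\beta w_i=\mathbb E_\mu\langle\nabla\ell_i(\theta)-v_i,\theta-m\rangle$, and the integrand is nonnegative. Lemma C.2 with $c=m$ gives $\beta\sum_iw_i+\lambda\operatorname{tr}\Sigma\le\beta d$, which is the score budget.

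By Jensen's inequality, convexity, and Lemma C.2 with $c=\theta^\circ$,

$$\begin{aligned}L(m)-L(\theta^\circ)&\le\mathbb E_\mu\langle\nabla L(\theta),\theta-\theta^\circ\rangle\le\beta d-\lambda\mathbb E_\mu\langle\theta,\theta-\theta^\circ\rangle\\&=\beta D(S)+\lambda\big(\langle m,\theta^\circ\rangle-\|m\|^2\big)\le\beta D(S)+\frac\lambda4\|\theta^\circ\|^2.\qquad∎\end{aligned}$$

### D.7 Proof of Lemma 3.2

Write $w=w_i$, $\nu=\mu_{S_{-i}}$ and $\Phi=\Phi(\theta,\theta';z_i)$. Recall that $0\le\Phi\le\Lambda=\beta/2000$. The claim is therefore immediate if $\ell_i(m)\ge\Lambda$ or $w\ge1/(2000\psi)$. Assume that neither holds.

An invertible affine change of variables preserves convexity, log-concavity, $w$ and $\varphi_i$. We may thus assume $m=0$ and $\Sigma=I$. Using a subgradient at zero, write

$$\ell_i(\theta)/\beta=a+u(\theta)+g(\theta).$$

Here $a=\ell_i(0)/\beta\in[0,1/2000)$, $u$ is linear, and $g\ge0$ is convex with $g(0)=0$. Since $\mathbb E_\mu u=0$, we have $\mathbb E_\mu\langle\nabla g(\theta),\theta\rangle=w$.

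Let $s^2=\mathbb E_\mu u^2$. Unmarked expectations below are under $\mu\otimes\mu$, and primes denote evaluation at $\theta'$. If $s=0$, the bounds drawn from Lemma C.1 hold trivially.

*Step 1: the linear part is small.* Nonnegativity of the loss gives $\max\{-u,0\}\le a+g$. By Lemmas C.1(ii) and C.3,

$$s/4\le\mathbb E|u|=2\,\mathbb E\max\{-u,0\}\le2(a+w).$$

Hence $s\le1/125$.

*Step 2: the normalizing constant.* We have $\nu=e^{u+g}\mu/M$, where $M=\mathbb Ee^{u+g}\ge1$ by Jensen's inequality. The measure $e^g\mu=Me^{-u}\nu$ is log-concave. It is finite because $\nu$ has bounded support or Gaussian tails. Let $Z$ and $\rho$ be as in Lemma C.4, and put $\delta=1-1/Z\le600\psi w$.

Under $\rho$, the variable $u$ has standard deviation at most $11s\le1/2$. Let $\bar u=\mathbb E_\rho u$. The measure $\rho-\mu/Z$ is nonnegative, is dominated by $\rho$, and has mass $\delta$. Cauchy–Schwarz gives

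$$\frac{|\bar u|}Z=\Big|\int(u-\bar u)\,d(\rho-\mu/Z)\Big|\le11s\sqrt\delta.$$

Thus $|\bar u|\le22s\sqrt\delta\le11(s^2+\delta)$. Also $\log Z\le Z-1\le2\delta$. By Lemma C.1(iii),

$$\log M=\log Z+\bar u+\log\mathbb E_\rho e^{u-\bar u}\le13\delta+737s^2.$$

Since $2\Lambda=\beta/1000$, it follows that

$$2\Lambda\log M\le\beta(8\psi w+s^2).\tag{5}$$

*Step 3: change of measure.* The density of $\nu\otimes\nu$ with respect to $\mu\otimes\mu$ is

$$\exp(u+u'+g+g'-2\log M)\ge1+u+u'-2\log M.$$

Multiply by $\Lambda-\Phi\in[0,\Lambda]$ and integrate. Using $\mathbb E(u+u')=0$ and $\log M\ge0$, we obtain

$$\varphi_i\le\mathbb E\Phi+\mathbb E\big[(\Phi-\beta a)(u+u')\big]+2\Lambda\log M.\tag{6}$$

The function $\mathrm{mix}$ lies between its arguments. Moreover, $\Phi$ and $\beta a$ both lie in $[0,\Lambda]\subseteq[0,\beta]$. Therefore

$$|\Phi-\beta a|\le\beta\big(|u|+|u'|+\min\{1,g+g'\}\big).$$

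The right side has $L^2$ norm at most $\beta(2s+\sqrt{2w})$, while $u+u'$ has $L^2$ norm $\sqrt2s$. Hence

$$\mathbb E\big[(\Phi-\beta a)(u+u')\big]\le\beta\big(2\sqrt2s^2+2s\sqrt w\big)\le\beta(4s^2+w).\tag{7}$$

*Step 4: the gain from mixing.* The function $\mathrm{mix}$ is increasing in each argument and commutes with adding a common constant. Consequently,

$$\begin{aligned}\Phi&\le\beta(a+g+g')+\mathrm{mix}(\beta u,\beta u')\\&=\beta(a+g+g')+\frac{\beta(u+u')}2-\log\cosh\frac{\beta(u-u')}2.\end{aligned}$$

Conditioning on $u'$ in Lemma C.1(ii) gives $\mathbb E|u-u'|\ge s/4$. The function $\log\cosh$ is even, convex and increasing on $[0,\infty)$, so

$$\mathbb E\Phi\le\beta a+2\beta w-\log\cosh(\beta s/8).\tag{8}$$

*Step 5: cancellation.* Combining (5)–(8),

$$\varphi_i\le\beta a+(3+8\psi)\beta w+5\beta s^2-\log\cosh(\beta s/8).$$

For $x\ge0$ we have $\log\cosh x\ge\min\{x,x^2\}/3$. Since $s\le1/125$ and $\beta\ge2000$,

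$$\log\cosh(\beta s/8)\ge\min\Big\{\frac{\beta s}{24},\frac{\beta^2s^2}{192}\Big\}\ge5\beta s^2.$$

Finally, $\beta a=\ell_i(m)$ and $3+8\psi\le11\psi$. ∎

### D.8 Proofs of Theorem 3.3 and Corollary 3.4

By Lemma 3.2 and the score budget, the deletion cost in (3) is at most $11\psi\beta D(S)$. Lemma 3.1 bounds the tempering bias. Since $D(S)\ge0$ and $\psi\ge1$, their sum gives Theorem 3.3.

The $n+1$ examples of $S^+$ are exchangeable, so $\mathbb E\Phi(\theta,\theta';Z)=\frac1{n+1}\mathbb E\sum_i\varphi_i$, with $\varphi_i$ computed on $S^+$. Apply Theorem 3.3 to $S^+$ and take expectations. ∎

### D.9 Proof of Theorem 3.5

We have $\gamma q\le\hat p\le Kq$, so the loss of $\hat p$ lies in $[0,\Lambda]$. We also have $\hat p\ge(1-\gamma)(p_\theta+p_{\theta'})/2$ and $-\log(1-\gamma)\le2\gamma$. Together these give

$$\log\frac{Kq(y\mid x)}{\hat p(y\mid x)}\le\Phi(\theta,\theta';(x,y))+2\gamma.\tag{9}$$

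By Corollary 3.4, the excess risk is at most $12\psi\beta d/(n+1)+2\gamma$, where $\beta=2000\log(3Kn/d)$.

For the running time, apply Fact B.1 with $\varepsilon=1/n$ to the potential $L/\beta$, which is $nG$-Lipschitz. The loss of $\hat p$ lies in $[0,\Lambda]$, so the two sampling errors add at most $2\Lambda/n$ to the risk. ∎

### D.10 Proof of Theorem 3.6

First suppose that the draws are exact, and fix a dataset $S^+$ of size $n+1$. The value $\sigma(S^+)$ is attained by a matrix whose rows come from at most $d$ examples. The largest bit length is attained by a single example. In either version, $R(S^+_{-i})=R(S^+)$ for all but at most $d$ indices $i$.

For the indices with equal radii, the algorithm's leave-one-out clipped loss is the term $\varphi_i$ of Theorem 3.3, with $\Theta$ the ball of radius $R(S^+)$. Each remaining index contributes at most $\Lambda$. All $\varphi_i$ are nonnegative, so Theorem 3.3 and Lemma C.5 bound the total by

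$$\inf_{\theta\in\mathbb R^d}L(\theta)+1+12\psi\beta d+d\Lambda.$$

Take expectations, divide by $n+1$, and use $\mathbb E\inf_\theta L(\theta)\le(n+1)\inf_\theta\mathcal R(\theta)$. Exchangeability and (9) give the stated bound, because $\Lambda=H\log A+\log(3n/d)$. Approximate sampling adds at most $2\Lambda/n$.

In the rational version, $\log R(S)$ is polynomial in the input size. The training loss is $nH\sqrt d\,2^{b+1}$-Lipschitz and can be evaluated in $O(nHAd)$ operations. Fact B.1 gives the running time. ∎

### D.11 Proof of Corollary 3.7

Fix $\theta,\theta',x$. Let $M(y)$ be the mixture of the two losses at label $y$, and let $\Phi(y)=\min\{1,M(y)\}$. By Corollary 3.4, it suffices to show that the error probability at every true label $y$ is at most $\Phi(y)$.

In (a), this probability is $1-e^{-M(y)}\le\Phi(y)$.

In (b), if $y\notin\{a,a'\}$, both hinge losses are at least one and $\Phi(y)=1$. If $y=a$, the error probability is at most $\Phi(a)$ by construction. It remains to treat $y=a'\ne a$.

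Let $r,r'\in[0,1]$ be the gaps between the two highest scores under $\theta,\theta'$, capped at one. Under $\theta$, the loss is $1-r$ at $a$ and at least $1+r$ at every other label. The same holds for $\theta'$ with $a'$ and $r'$. Thus

$$e^{-M(a)}+e^{-M(a')}\le e^{-1}(\cosh r+\cosh r')\le2e^{-1}\cosh1.$$

The arithmetic–geometric mean inequality gives $M(a)+M(a')\ge2-2\log\cosh1>1$. Hence the error probability $1-\Phi(a)$ is at most $\Phi(a')$. ∎

### D.12 Proofs of Proposition 3.8 and Corollary 3.9

The potential $V$ is strongly convex and has a bounded Hessian. Integration by parts gives

$$\mathbb E_\mu[\nabla V(\theta)(\theta-m)^\top]=I,\qquad\mathbb E_\mu[\nabla V\nabla V^\top]=\mathbb E_\mu\nabla^2V.$$

The second-moment matrix of $(\theta-m,\nabla V)$ is positive semidefinite. Its Schur complement gives the Cramér–Rao inequality

$$\Sigma\succeq(\mathbb E_\mu\nabla^2V)^{-1}\succeq\beta(J_S+\lambda I)^{-1}.$$

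Therefore $D(S)\le d-\lambda\operatorname{tr}(J_S+\lambda I)^{-1}$, which is Proposition 3.8.

This upper bound is concave in $J_S$, and $\mathbb EJ_{S^+}=(n+1)\bar J$. Hence $\mathbb ED(S^+)\le d_\alpha$. Corollary 3.4 and (9) prove Corollary 3.9. ∎

## E Lower Bounds: Proofs of Theoretical Results

### E.1 Proof of Theorem 4.1

Let $m=\lfloor d/3\rfloor$ and $W=\lceil4n/m\rceil$. Then $d/5\le m\le d/3$ and $W\le5n/m$. Contexts are uniform on the pairs $(j,t)$ with $j\in\{1,\dots,m\}$ and $t\in\{0,\dots,W-1\}$. Identify strings with the integers $0,\dots,K-1$ in base $A$, most significant digit first.

Each block $j$ has a secret $(t_j,k_j)$ with $k_j\in\{1,\dots,K-1\}$. The label is $k_j$ at context $(j,t_j)$, and it is the zero string at the other contexts of that block.

*Features.* Give each block three coordinates. At context $(j,t)$, consider a prefix followed by a token $a\ne0$. The numbers $tK+k$, over the strings $k$ that begin in this way, form an integer interval $[l,r]$. In block $j$, let the feature be the coefficient vector of

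$$z\mapsto(z-l+\tfrac12)(r+\tfrac12-z),$$

and let it vanish in all other coordinates. Token $0$ has feature zero.

Put $z_j=t_jK+k_j$, and let $\theta$ equal $M(1,z_j,z_j^2)$ in block $j$, with $M>0$. A nonzero token has a positive score if its interval contains $z_j$, and a negative score otherwise. Along every correct string, the correct token therefore has the unique highest score. Letting $M\to\infty$ shows that $\inf_\theta\mathcal R(\theta)=0$.

*Bayes risk.* Draw the secrets independently and uniformly. Every learner has average risk at least $\mathbb E[-\log\mathbb P(Y\mid X,S)]$. Condition on the training contexts, and let $u_j$ be the number of unseen contexts in block $j$.

The event that $X=(j,t_j)$ and this context is unseen has probability $u_j/(mW^2)$. On this event, the posterior of the secret is uniform over $u_j(K-1)$ values, so the true label has posterior probability $1/(u_j(K-1))$. All other contributions are nonnegative. The conditional risk is thus at least

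$$\frac1{mW^2}\sum_{j=1}^mu_j\log\big(u_j(K-1)\big).$$

The function $u\mapsto u\log(u(K-1))$ is convex on $[0,\infty)$ and increasing on $[1,\infty)$. The average of the $u_j$ is at least $W-n/m\ge W/2\ge1$. By Jensen's inequality, the risk is at least

$$\frac1{2W}\log\frac{W(K-1)}2\ge\frac m{10n}\log\frac{Kn}m\ge\frac d{50n}\log\frac{3Kn}d.$$

Some choice of secrets attains this bound. ∎

### E.2 Proof of Proposition 4.2

Use a single context, $\Theta=[-1/4,1/4]$, and

$$p_\theta(1)=\tfrac49e^\theta,\qquad p_\theta(2)=\tfrac49e^{-\theta},\qquad p_\theta(3)=1-\tfrac89\cosh\theta.$$

The third function is positive and concave on $\Theta$, so all three are log-concave. Let $\varepsilon=1/(3\sqrt n)$. Under $P_\pm$, label $1$ has probability $(1\pm\varepsilon)/2$ and label $2$ has the remaining probability.

Both $p_\theta(1)$ and $p_\theta(2)$ exceed $1/3$ on $\Theta$, so smoothing cannot lower the risk. We may therefore take $\hat\gamma=0$. The risk under $P_\pm$ is then $\log\frac94\mp\varepsilon\hat\theta$, and the excess risk is $\varepsilon(\frac14\mp\hat\theta)$.

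We have $\mathrm{KL}(P_+\|P_-)=\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2$. By Pinsker's inequality, the two sample distributions are within total variation distance $1/2$. Since $\Theta$ has length $1/2$, it follows that $\mathbb E_+\hat\theta-\mathbb E_-\hat\theta\le1/4$. The average of the two expected excess risks is at least $\varepsilon/4-\varepsilon/8=1/(24\sqrt n)$. ∎
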